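\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{The dynamical group of freely independent Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{2020 {\it Mathematics Subject Classification.} 46L10, 46L54, 22E65, 81Q93}
\thanks{{\it Key words and phrases:} Bilinear control systems, affiliated operators, free independence, unitary groups, real forms}

\begin{abstract}
We determine the closed group generated by the time evolutions of two or more freely independent, non-scalar Hamiltonians, at least one of which has no eigenvalues. The Hamiltonians are affiliated with the finite von Neumann algebra they generate, and need not have any moments. The group is the full unitary group unless every spectral distribution is symmetric about a point. In that case it is, up to phases, the orthogonal group of a real form. If the drift has no singular continuous spectrum, such a system is strongly controllable exactly when the drift is pure point and some distribution is asymmetric. We also show that the Lie polynomials in two free semicircular elements are $L^2$-dense among all polynomials negated by the antipode. These results come from a structure theorem for closed groups of unitaries which contain asymptotically free elements and are not discrete modulo phases.
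\end{abstract}

\maketitle

\section{Introduction}

\subsection{Free Hamiltonians and quantum control systems}
A bilinear quantum system with drift $V_0$ and controls $V_1,\dots,V_N$ evolves under the Hamiltonian $V_0+\sum_j u_j(t)V_j$. In dimension $n$, its controllability is decided by the Lie algebra that $iV_0,\dots,iV_N$ generate \cite{js}, and almost every pair of Hamiltonians generates all of $\mathfrak u(n)$; see \cite{lloyd}.

Building on \cite{am,keyl}, Giannakis and Hoefer \cite{gh} extended this framework to self-adjoint operators affiliated with a finite von Neumann algebra $\M$. They consider the strongly closed group $\cl G$ generated by the unitaries $e^{itV_j}$, which we call the dynamical group, and the strongly reachable set $\cl R\subseteq\cl G$. They prove that $\cl R=\cl G$ when the drift has pure point spectrum, and they call a system strongly $\M$-controllable if $\cl R=U(\M)$. The algebras in their examples are of type I. Subsequent work of Hopper and Tse \cite{ht} treats optimal control in general tracial algebras, with the whole Hamiltonian taken as the control.

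The framework of \cite{gh} contains the large-$n$ limit of a typical finite-dimensional system, since independent, unitarily invariant random matrices become freely independent \cite{vdn}. This suggests a question: \emph{what is the dynamical group of freely independent Hamiltonians?} There are reasons to expect either a large or a small group. The system is a limit of controllable ones. On the other hand, two free semicircular elements generate a free Lie algebra, which occupies a vanishing fraction of the polynomials of high degree and contains no higher power of a generator.

Suppose that $N\geq1$, that $V_0,\dots,V_N$ are free and non-scalar, that they generate $\M$, and that one of them has no eigenvalues. We prove (Corollary \ref{cor:free}) that
\[
\cl G=\begin{cases}
U(\M)&\text{if some $V_j$ has a distribution with no centre of symmetry,}\\
O(\M,\theta)&\text{if all the distributions are symmetric about $0$,}\\
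\bb T\cdot O(\M,\theta)&\text{otherwise.}
\end{cases}
\]
Here $\theta$ is the anti-automorphism which reflects each $V_j$ in its centre, and $O(\M,\theta)$ is the group of unitaries with $\theta(u)=u^*$. In finite dimensions, an invariant bilinear form is one of many obstructions to controllability \cite{zs}. For these free systems, its analogue is the only obstruction to $\cl G=U(\M)$.

No integrability is assumed. It is also enough for the Hamiltonians to split into two free families, one generating a diffuse algebra and the other a non-trivial one (Theorem \ref{th:main}). For bounded Hamiltonians we obtain a corresponding density theorem for Lie polynomials. For instance, the cube of a semicircular element is an $L^2$-limit of Lie polynomials in that element and a free copy of it. Finally, if the drift of a free system as above has no singular continuous spectrum, then the system is strongly $\M$-controllable exactly when the drift is pure point and some distribution has no centre of symmetry (Corollary \ref{cor:control}).

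\subsection{Free independence and closed unitary groups}
When the generators have heavy tails, there is no evident square-integrable element in the Lie algebra of $\cl G$ from which to start. We therefore prove a theorem about groups which are not assumed to contain any one-parameter subgroup.

Let $G\subseteq U(\M)$ be a strongly closed group whose ultrapower contains a non-scalar unitary free from $\M$. Suppose that some non-scalar $g\in G$ has $|\tau(g)|>(\sqrt5-1)/2$. Theorem \ref{th:structure} says that $G$ contains every unitary of the real von Neumann algebra generated by
\[
\{\overline{\tau(h)}\,h:\ h\in G\},
\]
and that this algebra is a ${\rm II}_1$ factor or a real form of one. In particular, we obtain explicit pairs of unitaries which generate a dense subgroup of $U(L(\bb F_2))$.

The closest earlier result we know is due to Alekseev and Thom \cite{at}. They computed the trace of a commutator of free unitaries, and used it to prove non-discreteness for groups containing a Haar unitary and a free non-scalar unitary near the identity. Our proof begins with their contraction of commutators and goes on to identify the closure. Free independence in ultrapowers originates with Popa \cite{popa83,popa95}, and Proposition \ref{prop:freeproduct} is an elementary case of phenomena studied in depth by Houdayer and Ioana \cite{hi}.

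The proof has two main steps. First, a product of many free commutators is close to the exponential of a bounded operator. This produces a bounded element in the Lie algebra of the ultrapower of $G$. Second, we average double brackets with free copies of that element, using the mechanism behind the free It\^o rule \cite{bs}. The averages turn Lie products into associative ones. The resulting alternative between a full algebra and a real form is reminiscent of Herstein's theory of rings with involution \cite{herstein}.

\subsection{Contents}
Section \ref{sec:prelim} fixes notation and proves two standard lemmas. Section \ref{sec:groups} contains the structure theorem. Section \ref{sec:control} applies it to the dynamical group, the Lie polynomials and the reachable set of a free system. Section \ref{sec:examples} gives examples.

Two cases are left open. We do not determine $\cl G$ for two free Hamiltonians which both have eigenvalues. We also do not decide whether $\cl R=\cl G$ when the drift has a singular continuous part and no absolutely continuous part.

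\section{Preliminaries}\label{sec:prelim}

Throughout, $\M$ is a von Neumann algebra with separable predual and a faithful normal tracial state $\tau$. We write $\|x\|_2=\tau(x^*x)^{1/2}$ and $x^\circ=x-\tau(x)1$, and call $x$ \emph{centred} if $\tau(x)=0$. The distance associated with $\|\cdot\|_2$ is denoted $d_2$. It induces the strong topology on bounded sets. The weak topology of $\M$ always means the $\sigma$-weak one. For bounded skew-adjoint $x,y$, Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\|e^x-e^y\|_2\leq\|x-y\|_2 .
\end{equation}

\subsection{Affiliated control systems}
Let $V_0,\dots,V_N$ be self-adjoint operators affiliated with $\M$. The \emph{law} of $V_j$ is its spectral measure composed with $\tau$. We let $\cl G$ be the smallest strongly closed group containing $e^{itV_j}$ for all $j$ and all $t\in\bb R$. We let $\cl R$ be the strong closure of the semigroup generated by
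\[
e^{it(V_0+\sum_{j\geq1}y_jV_j)},\qquad t>0,\ y\in\bb R^N .
\]
Sums of self-adjoint affiliated operators are essentially self-adjoint. Hence Trotter's product formula applies to them, and $\cl R\subseteq\cl G$. We will use \cite[Proposition 4.7]{gh}: \emph{if $V_0$ has pure point spectrum, then $\cl R=\cl G$.}

\subsection{Real forms}
A \emph{real form} of a ${\rm II}_1$ factor $\cl N$ is a weakly closed unital real $*$-subalgebra $\cl A$ with $\cl N=\cl A\oplus i\cl A$. Real forms correspond to complex linear $*$-anti-automorphisms $\theta$ with $\theta^2={\rm id}$, through
\[
\theta(a+ib)=a^*+ib^*\quad(a,b\in\cl A),\qquad \cl A=\{x:\ \theta(x)=x^*\}.
\]
The group $U(\cl A)$ of unitaries lying in $\cl A$ is the \emph{orthogonal group} $O(\cl N,\theta)$. Uniqueness of the trace gives $\tau\circ\theta=\tau$. Thus the law of each element of $\bb T\cdot O(\cl N,\theta)$ is invariant under a reflection of the circle. A ${\rm II}_1$ factor contains unitaries of every law, so $\bb T\cdot O(\cl N,\theta)$ is a proper closed subgroup of $U(\cl N)$.

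\begin{lemma}\label{lem:exp}
Let $\cl A$ be a ${\rm II}_1$ factor or a real form of one. The exponentials of the centred skew-adjoint elements of $\cl A$ generate a dense subgroup of $U(\cl A)$.
\end{lemma}
\begin{proof}
In the complex case every unitary is a phase times such an exponential. If $p\neq0$ is a projection, then $a=it(1-p/\tau(p))$ is centred and $\|e^a-e^{it}\|_2\leq2\tau(p)^{1/2}$. Letting $\tau(p)\to0$ gives the phases.

Let $\cl A$ be a real form of $\cl N$. Its skew-adjoint elements are centred, since $\theta$ negates them. For $u\in U(\cl A)$, we have $f(u)\in\cl A$ whenever $f$ is bounded and Borel with $f(\bar z)=\overline{f(z)}$. Hence $u=e^a(1-2p)$, where $p\in\cl A$ is the spectral projection of $u$ at $-1$ and $a\in\cl A$ is skew-adjoint.

Let $v$ be the sum of a maximal family of non-zero skew-adjoint partial isometries in $p\cl Ap$ with orthogonal supports, and put $q=p+v^2$. The polar part of a non-zero skew-adjoint element of $q\cl Aq$ would enlarge the family. So $q\cl Aq$ consists of self-adjoint elements and is commutative. Then $q\cl Nq$ is commutative, which forces $q=0$. Thus $1-2p=e^{\pi v}$.
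\end{proof}

\subsection{Free independence}
Given subalgebras $\cl P_k\subseteq\M$, a \emph{reduced word} is a non-empty product of centred elements of the $\cl P_k$ in which neighbouring letters have different indices. The subalgebras are \emph{free} if all reduced words have trace zero. In that case reduced words with different index sequences are orthogonal, and the $2$-norm of a reduced word is the product of the $2$-norms of its letters. Operators are called free if the von Neumann algebras they generate are free. We refer to \cite{vdn} for background. Norm estimates of the following kind go back to Voiculescu \cite{voic86}.

\begin{lemma}\label{lem:norms}
If $y_1,\dots,y_m$ are bounded, free and centred, then
\begin{gather*}
\|[y_1,y_2]\|_2^2=2\|y_1\|_2^2\|y_2\|_2^2,\qquad
\|y_1y_2\|\leq\|y_1\|_2\|y_2\|+\|y_1\|\|y_2\|_2,\\
\Big\|\sum_k y_k\Big\|\leq\max_k\|y_k\|+2\Big(\sum_k\|y_k\|_2^2\Big)^{1/2}.
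\end{gather*}
\end{lemma}
\begin{proof}
The first formula follows from the orthogonality of $y_1y_2$ and $y_2y_1$. For the others, work on the $L^2$-space of the algebra generated by the $y_k$. Let $P_k$ project onto the closed span of the reduced words whose first index is $k$. These projections are mutually orthogonal. The operator $y_k(1-P_k)$ has norm $\|y_k\|_2$ and range inside that of $P_k$, and the same holds with $y_k^*$ in place of $y_k$. The estimates now follow from $P_2\leq1-P_1$ and the decompositions
\[
y_1y_2=y_1P_2y_2+y_1(1-P_2)y_2,\qquad
y_k=P_ky_kP_k+y_k(1-P_k)+(1-P_k)y_k.\qedhere
\]
\end{proof}

\subsection{Ultrapowers}
Fix a free ultrafilter $\omega$ on $\bb N$, and let $\M^\omega\supseteq\M$ be the tracial ultrapower. For a strongly closed subgroup $G\subseteq U(\M)$, let $G^\omega$ be the group of elements represented by sequences in $G$. For $x=(x_n)\in\M^\omega$ we have
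\[
d_2(x,G^\omega)=\lim_{n\to\omega}d_2(x_n,G),
\]
and the distance on the left is attained. Thus $G^\omega$ is closed and $G^\omega\cap\M=G$. Put
\[
\mathfrak h(G)=\{x\in\M^\omega:\ x^*=-x,\ e^{tx}\in G^\omega\text{ for all }t\in\bb R\}.
\]
Its elements are bounded, so the Lie product formulas show that it is a real Lie algebra. It is invariant under conjugation by $G^\omega$. By \eqref{eq:duhamel}, it is $\|\cdot\|_2$-closed in $\M^\omega$.

\section{Closed groups which are free at infinity}\label{sec:groups}

In this section $G$ is a strongly closed subgroup of $U(\M)$, and $\gamma=(\sqrt5-1)/2$.

\begin{definition}
We call $G$ \emph{free at infinity} if $G^\omega$ contains a non-scalar unitary which is free from $\M$. We let $\cl A(G)$ be the smallest weakly closed real subalgebra of $\M$ containing $\overline{\tau(h)}h$ for all $h\in G$.
\end{definition}

The algebra $\cl A(G)$ is unital, closed under adjoints, and normalized by $G$.

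\subsection{Free conjugates}

\begin{lemma}\label{lem:copies}
Let $G$ be free at infinity, and let $\cl Q\subseteq\M^\omega$ be a countably generated von Neumann subalgebra. There is $w\in G^\omega$ such that $w\cl Qw^*$ is free from $\cl Q$. Consequently, each $x\in\M^\omega$ has $G^\omega$-conjugates $x_1,x_2,\dots$ such that $\cl Q,x_1,x_2,\dots$ are free.
\end{lemma}
\begin{proof}
We start with a diagonal argument. Suppose that each $v_n\in G^\omega$ is free from $\M$, and that the laws of the $v_n$ converge weakly to $\nu$. We claim that some $w\in G^\omega$ has law $\nu$ and is free from $\cl Q$. Choose generators $x^{(k)}=(x^{(k)}_n)_n$ of $\cl Q$, represented by contractions. From a sequence representing $v_n$, select a term $w_n\in G$ so that the $*$-moments of degree at most $n$ of
\[
(w_n,x_n^{(1)},\dots,x_n^{(n)})\quad\text{and}\quad(v_n,x_n^{(1)},\dots,x_n^{(n)})
\]
differ by at most $1/n$. Freeness is expressed by polynomial identities among moments, so $w=(w_n)$ proves the claim.

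Let $b\in G^\omega$ be non-scalar and free from $\M$. Repeated use of the claim gives $b_1,b_2,\dots\in G^\omega$ with the law of $b$ such that $\M,b_1,b_2,\dots$ are free. The product $b_1\cdots b_n$ is free from $\M$ and has trace $\tau(b)^n\to0$. Apply the claim to a subsequence of these products whose laws converge. We obtain $w\in G^\omega$ which is centred and free from $\cl Q$. An alternating product of centred elements of $\cl Q$ and $w\cl Qw^*$ is then a reduced word in $\cl Q$ and $W^*(w)$, so it has trace zero.

The last assertion follows by induction, enlarging $\cl Q$ at each stage to contain $x$ and the conjugates already chosen.
\end{proof}

\begin{proposition}\label{prop:freeproduct}
Suppose that $\M$ is generated by free von Neumann subalgebras $\cl P$ and $\cl B$, with $\cl P$ diffuse. If $G\cap\cl P$ generates $\cl P$ and $G\cap\cl B$ contains a non-scalar unitary $b$, then $G$ is free at infinity.
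\end{proposition}
\begin{proof}
First, $G\cap\cl P$ contains a weakly null sequence. Otherwise there is a positive finite-rank operator $K$ on $L^2(\cl P)$ with ${\rm Tr}(Kgeg^*)\geq1$ for all $g\in G\cap\cl P$, where $e$ projects onto $\bb C1$. The element of least Hilbert--Schmidt norm in the closed convex hull of the $geg^*$ is then a non-zero positive compact operator commuting with $\cl P$. Its eigenspaces give a finite-dimensional normal representation of $\cl P$, contradicting diffuseness.

Such a sequence defines $u\in G^\omega\cap\cl P^\omega$ with $\tau(au)=0$ for all $a\in\cl P$. The algebras $\cl P^\omega$ and $\cl B$ are free. If $x$ is a reduced word in $\cl P$ and $\cl B$, then $u^*xu$ is a reduced word in $\cl P^\omega$ and $\cl B$ which begins and ends in $\cl P^\omega$. This is clear when $x$ is one letter of $\cl P$. In all other cases the outer letters have the form $u^*a$ and $a'u$ with $a,a'\in\cl P$, and these are centred.

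Alternating products of such elements $u^*xu$ with centred elements of $\cl B$ are therefore reduced. Hence $u^*\M u$ is free from $\cl B$, and $ubu^*$ is free from $\M$.
\end{proof}

\subsection{A bounded generator in the ultrapower}
The first paragraph of the next proof follows the commutator argument of \cite{at}.

\begin{proposition}\label{prop:generator}
Let $G$ be free at infinity, and suppose that some non-scalar $g\in G$ has $|\tau(g)|>\gamma$. Then $\mathfrak h(G)$ contains a non-zero centred element.
\end{proposition}
\begin{proof}
For $g\in G^\omega$, put $\delta=\delta(g)=\|g^\circ\|_2^2=1-|\tau(g)|^2$. Take a $G^\omega$-conjugate $h$ of $g$ which is free from $g$, and let $k=ghg^*h^*$. Then $k-1=[g^\circ,h^\circ]g^*h^*$. Exchanging $g$ and $h$ preserves their joint law and sends $k$ to $k^*$, so $\tau(k)$ is real. Lemma \ref{lem:norms} gives
\begin{equation}\label{eq:commutator}
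\|k-1\|_2^2=2\delta^2,\qquad \tau(k)=1-\delta^2,\qquad \|k-1\|\leq8\sqrt\delta .
\end{equation}
In particular $\delta(k)=2\delta^2-\delta^4$, and
\[
\delta-\delta(k)=\delta(1-\delta)(1-\delta-\delta^2)>0\qquad\text{for }0<\delta<\gamma .
\]
The hypothesis supplies $g$ with $0<\delta(g)<1-\gamma^2=\gamma$. By iteration, $G^\omega$ has elements with $\delta$ positive and arbitrarily small.

Fix such an element, and let $k$ be as above. All implied constants below are absolute. Write $k=1-r+y$, where
\[
y=\tfrac12(k-k^*),\qquad r=\tfrac12(k-1)^*(k-1).
\]
By \eqref{eq:commutator}, $y$ is centred and
\[
\|y\|\leq8\sqrt\delta,\qquad \|r\|_2=O(\delta^{3/2}),\qquad
\|y\|_2^2=2\delta^2-\|r\|_2^2=2\delta^2(1+O(\delta)).
\]
Let $m=\lceil1/\delta\rceil$. Choose free $G^\omega$-conjugates $k_j=1-r_j+y_j$ of $k$, for $1\leq j\leq m$. Set $Y=\sum_jy_j$ and $\eta=\|Y\|_2$. Then $\eta=\sqrt{2\delta}\,(1+O(\delta))$. For small $\delta$, Lemma \ref{lem:norms} yields
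\begin{equation}\label{eq:bounded}
\|Y\|\leq8\sqrt\delta+2\eta\leq8\eta .
\end{equation}

We compare $e^Y$ with $k_1\cdots k_m\in G^\omega$. Put $\alpha=1-\delta^2$, so that $k_j=\alpha+k_j^\circ$ and $k_j^\circ=y_j-r_j^\circ$. Expanding the product gives
\[
k_1\cdots k_m=\alpha^m+\alpha^{m-1}\Big(Y-\sum_jr_j^\circ\Big)+Z,
\]
where $Z$ is a sum of mutually orthogonal reduced words of length at least two. We have
\[
\|Z\|_2^2=\sum_{l\geq2}\binom ml\alpha^{2(m-l)}(1-\alpha^2)^l
\leq\binom m2(1-\alpha^2)^2=O(\delta^2).
\]
Moreover $\|\sum_jr_j^\circ\|_2\leq\sqrt m\,\|r\|_2=O(\delta)$, and both $\alpha^m$ and $\alpha^{m-1}$ are $1+O(\delta)$. By \eqref{eq:bounded}, $\|e^Y-1-Y\|=O(\delta)$. Altogether, $d_2(e^Y,G^\omega)=O(\eta^2)$.

For $t\in\bb R$, choose an integer $l$ with $|l|\leq|t|/\eta$ and $|t-l\eta|\leq\eta$. Taking $l$th powers and using \eqref{eq:duhamel}, we obtain
\[
d_2(e^{tY/\eta},G^\omega)\leq\eta+O(|t|\eta).
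\]

Given $n$, take $\delta$ so small that this bound is less than $1/n$ for $|t|\leq n$. Represent $Y/\eta$ by skew-adjoint elements $x_j\in\M$ of norm at most $8$. The functions $t\mapsto d_2(e^{tx_j},G)$ are $8$-Lipschitz, so they converge along $\omega$ uniformly on $[-n,n]$. We may therefore select a term $s_n$ of this sequence with
\[
|\tau(s_n)|<\frac1n,\qquad \big|\|s_n\|_2-1\big|<\frac1n,\qquad
d_2(e^{ts_n},G)<\frac2n\quad(|t|\leq n).
\]
Then $s=(s_n)$ belongs to $\mathfrak h(G)$, is centred, and has $\|s\|_2=1$.
\end{proof}

\subsection{From Lie products to associative products}

\begin{proposition}\label{prop:algebra}
Let $G$ be free at infinity. Let $\mathfrak k\subseteq\M^\omega$ be a real Lie algebra of skew-adjoint elements which is $\|\cdot\|_2$-closed in $\M^\omega$ and invariant under conjugation by $G^\omega$. If $\mathfrak k$ contains a non-zero centred element, then it contains every centred skew-adjoint element of $\cl A(G)$.
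\end{proposition}
\begin{proof}
Fix a centred $s\in\mathfrak k$ with $\tau(s^2)=-1$. Given a countably generated $\cl Q$ with $\M\subseteq\cl Q\subseteq\M^\omega$, Lemma \ref{lem:copies} provides conjugates $s_k\in\mathfrak k$ of $s$ such that $\cl Q,s_1,s_2,\dots$ are free. For $c\in\cl Q$, the elements
\[
s_kcs_k+\tau(c)=s_kc^\circ s_k+\tau(c)(s_k^2)^\circ
\]
are uniformly bounded and mutually orthogonal. Hence
\begin{equation}\label{eq:ito}
\frac1m\sum_{k=1}^ms_kcs_k\longrightarrow-\tau(c)1\qquad\text{in }\|\cdot\|_2 .
\end{equation}

Let $\mathfrak k_1=\{x\in\mathfrak k:\ \tau(ax)=0\text{ for all }a\in\M\}$. Consider finite sums $Tx=\sum_ia_ixb_i$ with $a_i,b_i\in\M$, and call $T$ \emph{admissible} if $T\mathfrak k_1\subseteq\mathfrak k$. In that case $T\mathfrak k_1\subseteq\mathfrak k_1$, so the admissible maps form a real algebra under composition.

\smallskip
\emph{Step 1: contraction.} Let $T$ be admissible, and put
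\[
L=\sum_i\tau(b_i)a_i,\qquad R=\sum_i\tau(a_i)b_i .
\]
We claim that
\begin{equation}\label{eq:contract}
x\mapsto Lx+xR\ \text{ is admissible},\qquad\text{and}\qquad L-R\in\mathfrak k .
\end{equation}
Take $x\in\mathfrak k_1$, and choose the $s_k$ for $\cl Q=W^*(\M,x)$. For $a\in\M$ we have $\tau(a[s_k,x])=\tau(s_k[x,a])=0$, so $[s_k,x]\in\mathfrak k_1$. Therefore $\mathfrak k$ contains
\[
[s_k,T[s_k,x]]=\sum_i\big(s_ka_is_kxb_i-s_ka_ixs_kb_i-a_is_kxb_is_k+a_ixs_kb_is_k\big).
\]
Average over $k$ and use \eqref{eq:ito}. The two middle terms tend to zero because $\tau(a_ix)=\tau(xb_i)=0$. The limit is $-(xR+Lx)$, which proves the first assertion. Also $s_k\in\mathfrak k_1$, and the averages of
\[
[s_k,Ts_k]=\sum_i(s_ka_is_kb_i-a_is_kb_is_k)\in\mathfrak k
\]
converge to $L-R$. This proves the second.

\smallskip
\emph{Step 2: products.} Put $D_ax=ax+xa^*$, and define
\[
\cl S=\{a\in\M:\ D_a\text{ and }D_{a^*}\text{ are admissible}\},\qquad
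\cl S_0=\cl S\cap\ker\tau .
\]
The set $\cl S$ is a real subspace closed under adjoints. It contains $\bb C1$, since $D_\lambda$ is multiplication by $2\,{\rm Re}\,\lambda$. It is convex and $\|\cdot\|_2$-closed in $\M$, hence weakly closed. Applying \eqref{eq:contract} to $Tx=hxh^*$ and to $Tx=h^*xh$ shows that
\[
\overline{\tau(h)}h\in\cl S\qquad(h\in G).
\]
For $a,b\in\cl S_0$, the map
\[
D_aD_bx=abx+axb^*+bxa^*+xb^*a^*
\]
is admissible. Its contraction has $L=ab+\overline{\tau(ab)}1$ and $R=L^*$, so $D_{ab}$ is admissible. The same applies to $b^*a^*$. Thus $\cl S_0\cl S_0\subseteq\cl S$.

\smallskip
\emph{Step 3: $\cl A(G)\subseteq\cl S$.} Suppose first that $\tau(ab)$ is real for all $a,b\in\cl S_0$. Then $\{a\in\cl S:\tau(a)\in\bb R\}$ is a weakly closed real algebra. It contains every $\overline{\tau(h)}h$, and hence $\cl A(G)$.

Otherwise, splitting into self-adjoint and skew-adjoint parts, we find $b_0=b_0^*$ and $c_0=-c_0^*$ in $\cl S_0$ with $\tau(b_0c_0)\in i\bb R\setminus\{0\}$. For all $a,b,c\in\cl S_0$, Step 2 gives
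\[
\tau(bc)a-\tau(ab)c=(ab)^\circ c-a(bc)^\circ\in\cl S .
\]
The choice $(a,b,c)=(b_0,b_0,c_0)$ shows that $ib_0\in\cl S_0$. The choice $(b,c)=(b_0,ib_0)$ then shows that $ia\in\cl S$ for every $a\in\cl S_0$. So $\cl S=\bb C1+\cl S_0$ is a complex subspace, and by Step 2 it is an algebra. Again $\cl A(G)\subseteq\cl S$.

\smallskip
Finally, let $a\in\cl A(G)$ be centred and skew-adjoint. The map $D_a$ is admissible, with $L=a$ and $R=-a$. By \eqref{eq:contract}, $2a\in\mathfrak k$.
\end{proof}

\begin{theorem}\label{th:structure}
Let $G\subseteq U(\M)$ be a strongly closed group which is free at infinity. Suppose that some non-scalar $g\in G$ satisfies $|\tau(g)|>(\sqrt5-1)/2$. Then $\cl A=\cl A(G)$ is a ${\rm II}_1$ subfactor of $\M$ or a real form of one, and $U(\cl A)$ is a normal subgroup of $G$. Every element of $G$ with non-zero trace lies in $\bb T\cdot U(\cl A)$.
\end{theorem}
\begin{proof}
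Let $\cl N$ be the von Neumann algebra generated by $\cl A$. It contains $g$ and is normalized by $G$. By Lemma \ref{lem:copies}, choose $w=(w_n)\in G^\omega$ with $w\M w^*$ free from $\M$.

If $z$ is central in $\cl N$, then $z$ and $wzw^*$ commute and are free. Lemma \ref{lem:norms} gives $z^\circ=0$, so $\cl N$ is a factor. If $\cl N$ were finite-dimensional, we would have $w\cl Nw^*=\cl N$. Then $\cl N$ would be free from itself, which is impossible as $g$ is not a scalar. Thus $\cl N$ is a ${\rm II}_1$ factor.

For $a\in\cl A$, the elements $w_naw_n^*\in\cl A$ converge weakly along $\omega$ to $\tau(a)1$. If $\tau$ takes a non-real value on $\cl A$, it follows that $i1\in\cl A$ and $\cl A=\cl N$.

If $\tau$ is real on $\cl A$, then $\|a+ib\|_2^2=\|a\|_2^2+\|b\|_2^2$ for $a,b\in\cl A$. The map $a+ib\mapsto a-ib$ is thus a well-defined conjugate-linear $*$-automorphism of $\cl A+i\cl A$ which conjugates the trace. It preserves $\|\cdot\|_2$, and it preserves the operator norm because $\|x\|=\lim_n\tau((x^*x)^n)^{1/2n}$. By Kaplansky's density theorem, each element of $\cl N$ is the $\|\cdot\|_2$-limit of a bounded sequence $a_n+ib_n$. The sequences $a_n$ and $b_n$ are then bounded and Cauchy. Hence $\cl N=\cl A\oplus i\cl A$.

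By Proposition \ref{prop:generator}, we may apply Proposition \ref{prop:algebra} to $\mathfrak k=\mathfrak h(G)$. So $e^a\in G^\omega\cap\M=G$ for every centred skew-adjoint $a\in\cl A$. Lemma \ref{lem:exp} gives $U(\cl A)\subseteq G$. Normality and the last assertion follow from the definition of $\cl A$.
\end{proof}

\begin{remark}
The trace hypothesis holds whenever the image of $G$ in $U(\M)/\bb T$ is not discrete.
\end{remark}

\section{Free control systems and the dynamical group}\label{sec:control}

We now take self-adjoint affiliated operators $V_0,\dots,V_N$ which generate $\M$, and consider the following assumption.
\begin{itemize}
\item[(F)] There is a partition $\{0,\dots,N\}=I\sqcup J$ such that $\cl P=W^*(V_j:j\in I)$ and $\cl B=W^*(V_j:j\in J)$ are free, $\cl P$ is diffuse, and $\cl B\neq\bb C1$.
\end{itemize}
No independence is required within either family.

\subsection{The dynamical group}

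\begin{definition}
A \emph{reflection} of the system, with centres $c_0,\dots,c_N\in\bb R$, is a complex linear $*$-anti-automorphism $\theta$ of $\M$ such that $\theta(V_j)=2c_j-V_j$ for every $j$. This means that $\theta(e^{itV_j})=e^{2itc_j}e^{-itV_j}$ for all $t\in\bb R$.
\end{definition}

A reflection satisfies $\theta^2={\rm id}$, because $\theta^2$ fixes the generators.

\begin{theorem}\label{th:main}
Assume {\rm(F)}. Then $\M$ is a ${\rm II}_1$ factor, and the following hold.
\begin{itemize}
\item[(i)] If the system has no reflection, then $\cl G=U(\M)$.
\item[(ii)] If the system has a reflection $\theta$, then $\theta$ and its centres are unique. We have $\cl G=O(\M,\theta)$ if all centres vanish, and $\cl G=\bb T\cdot O(\M,\theta)$ otherwise.
\end{itemize}
\end{theorem}
\begin{proof}
Some $V_j$ with $j\in J$ is non-scalar, so $e^{itV_j}$ is non-scalar for arbitrarily small $t$. Its trace tends to $1$ as $t\to0$. By Proposition \ref{prop:freeproduct}, $\cl G$ is free at infinity, and Theorem \ref{th:structure} applies. Put $\cl A=\cl A(\cl G)$. For every $j$ and all small $t$ we have $\tau(e^{itV_j})\neq0$. These unitaries generate $\M$ as a von Neumann algebra and $\cl G$ as a closed group. Hence $\M$ is a ${\rm II}_1$ factor, $\cl A$ is either $\M$ or a real form of $\M$, and
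\[
U(\cl A)\subseteq\cl G\subseteq\bb T\cdot U(\cl A).
\]

If $\cl A=\M$, then $\cl G=U(\M)$. In this case there is no reflection, since a reflection $\theta$ would place $\cl G$ inside the proper subgroup $\bb T\cdot O(\M,\theta)$.

Suppose that $\cl A$ is a real form, with anti-automorphism $\theta$. The map $u\mapsto\theta(u)u$ sends $\lambda v$ to $\lambda^2$, for $\lambda\in\bb T$ and $v\in U(\cl A)$. It is therefore a continuous character of $\cl G$. Its value at $e^{itV_j}$ is $e^{2itc_j}$ for some $c_j\in\bb R$, so $\theta$ is a reflection with centres $c_j$. Since $e^{it(V_j-c_j)}\in U(\cl A)\subseteq\cl G$, the group $\cl G$ is generated, as a closed group, by $U(\cl A)$ and the phases $e^{itc_j}$. This gives the description in (ii).

Finally, any reflection preserves $\tau$, so the law of $V_j$ is symmetric about $c_j$. A probability measure on $\bb R$ has at most one centre of symmetry. This determines the $c_j$, and hence $\theta$.
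\end{proof}

\begin{corollary}\label{cor:free}
Let $N\geq1$, and let $V_0,\dots,V_N$ be free, non-scalar, self-adjoint affiliated operators generating $\M$. Suppose that at least one of them has no eigenvalues. Then $\cl G=U(\M)$ if and only if the law of some $V_j$ has no centre of symmetry. If each law has a centre $c_j$, then $\cl G$ is given by Theorem \ref{th:main}{\rm(ii)} with these centres.
\end{corollary}
\begin{proof}
Assumption (F) holds, with $I$ consisting of the index of an operator without eigenvalues. We have seen that a reflection forces all the laws to be symmetric. Conversely, suppose that the law of each $V_j$ is symmetric about $c_j$. The operators $2c_j-V_j$, regarded as affiliated with $\M^{\rm op}$, are free, generate $\M^{\rm op}$, and have the same laws as the $V_j$. Hence $V_j\mapsto2c_j-V_j$ extends to an isomorphism $\M\to\M^{\rm op}$, which is a reflection.
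\end{proof}

\subsection{Lie polynomials}
For bounded Hamiltonians, the same argument shows that iterated brackets approximate every centred element allowed by Theorem \ref{th:main}.

\begin{corollary}\label{cor:lie}
Assume {\rm(F)}, and suppose that the $V_j$ are bounded. Let $\mathfrak l\subseteq L^2(\M,\tau)$ be the closure of the real Lie algebra generated by $iV_0,\dots,iV_N$. If the system has no reflection, then $\mathfrak l$ contains every centred skew-adjoint element of $\M$. If it has a reflection $\theta$, then $\mathfrak l$ contains every skew-adjoint $x\in\M$ with $\theta(x)=-x$.
\end{corollary}
\begin{proof}
The space $\mathfrak l$ is invariant under the bounded operators $[iV_j,\cdot\,]$ on $L^2(\M,\tau)$. It is therefore invariant under their exponentials, and hence under conjugation by $\cl G$. Thus
\[
\mathfrak k=\Big\{(x_n)\in\mathfrak h(\cl G):\ \lim_{n\to\omega}d_2(x_n,\mathfrak l)=0\Big\}
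\]
is a real subspace which is $\|\cdot\|_2$-closed in $\M^\omega$ and invariant under conjugation by $\cl G^\omega$. Differentiating $e^{tx}ye^{-tx}$ at $t=0$, for $x,y\in\mathfrak k$, shows that $\mathfrak k$ is a Lie algebra.

Choose non-scalar $V_j$ and $V_l$ with $j\in I$ and $l\in J$. Then $[iV_j,iV_l]\in\mathfrak k$ is centred, and it is non-zero by Lemma \ref{lem:norms}. Proposition \ref{prop:algebra} now applies, and $\cl A(\cl G)$ was identified in the proof of Theorem \ref{th:main}.
\end{proof}

\subsection{The reachable set}
To pass from $\cl G$ to $\cl R$, one must be able to run the drift backwards. The next argument combines Kato's construction of positive commutators \cite{kato} with the right action on a free product which underlies Voiculescu's dual systems \cite{voic98}.

\begin{proposition}\label{prop:arrow}
Suppose that $V_0$ is free from $\cl B=W^*(V_1,\dots,V_N)$, and that its law $\mu$ has a non-zero absolutely continuous part. Then $e^{-itV_0}\notin\cl R$ for every $t>0$.
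\end{proposition}
\begin{proof}
Put $\cl P=W^*(V_0)$ and $u_t=e^{itV_0}$, and identify $L^2(\cl P)$ with $L^2(\mu)$. Let $\varphi$ be the indicator of a set of positive $\mu$-measure on which $\mu$ has a bounded Lebesgue density. By Plancherel's theorem,
\[
\langle Y\xi,\xi\rangle=\int_0^\infty|\langle u_s\xi,\varphi\rangle|^2\,ds
\]
defines a bounded operator $Y$ on $L^2(\mu)$. Replacing $\xi$ by $u_t\xi$ changes the lower limit of integration to $t$. Hence, for $t>0$,
\begin{equation}\label{eq:monotone}
u_t^*Yu_t\leq Y,\qquad
\langle Yu_{-t}\varphi,u_{-t}\varphi\rangle>\langle Y\varphi,\varphi\rangle .
\end{equation}

Let $\cl K^\circ$ be the closed span of the reduced words ending in $\cl B$, and let $\cl K=\bb C1\oplus\cl K^\circ$. Multiplication identifies $\cl K\otimes L^2(\cl P)$ with $L^2(\M)$. Left multiplication by $\cl B$ preserves $\cl K$, so it commutes with $\tilde Y=1\otimes Y$. Left multiplication by $\cl P$ preserves $\cl K^\circ$, so it commutes with $\tilde Y$ on $\cl K^\circ\otimes L^2(\cl P)$. On the remaining summand $L^2(\cl P)$ we have \eqref{eq:monotone}.

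The strongly closed semigroup $\{u\in U(\M):u^*\tilde Yu\leq\tilde Y\}$ therefore contains $U(\cl B)$ and all $u_t$ with $t\geq0$. By Trotter's formula it contains $\cl R$. By \eqref{eq:monotone}, it contains no $u_{-t}$ with $t>0$.
\end{proof}

\begin{corollary}\label{cor:control}
In the setting of Corollary \ref{cor:free}, suppose that $V_0$ has no singular continuous spectrum. The system is strongly $\M$-controllable if and only if $V_0$ has pure point spectrum and the law of some $V_j$ has no centre of symmetry.
\end{corollary}
\begin{proof}
If $V_0$ is not pure point, then Proposition \ref{prop:arrow} gives $\cl R\neq U(\M)$. If it is pure point, then $\cl R=\cl G$ by \cite[Proposition 4.7]{gh}, and Corollary \ref{cor:free} applies.
\end{proof}

\section{Examples and further discussion}\label{sec:examples}

\begin{example}[A two-level drift]
Let $V_0$ be a projection of trace $\lambda\in(0,1)$. Let $V_1$ be free from $V_0$, with any atomless symmetric law, such as the semicircle law or the Cauchy law. Put $\M=W^*(V_0,V_1)$. By Corollary \ref{cor:control}, this system with one control is strongly $\M$-controllable exactly when $\lambda\neq1/2$. For $\lambda=1/2$, its reachable set is $\bb T\cdot O(\M,\theta)$.
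\end{example}

\begin{example}[Semicircular elements and random matrices]
Let $s_0,s_1$ be free standard semicircular elements, so that $\M\cong L(\bb F_2)$. The reflection acts on monomials as the antipode of the tensor algebra:
\[
\theta(s_{j_1}\cdots s_{j_n})=(-1)^ns_{j_n}\cdots s_{j_1}.
\]
Every Lie polynomial is negated by $\theta$. Conversely, by Corollary \ref{cor:lie}, every polynomial negated by $\theta$ is an $L^2$-limit of complex Lie polynomials in $s_0,s_1$. This includes $s_0^3$ and $s_0s_1s_0$.

At the level of groups, $e^{is_0^3}\in\cl G$ and $e^{is_0^2}\notin\cl G$. Let $X_n,Y_n$ be independent normalized GUE matrices, and let $\epsilon>0$. By asymptotic freeness \cite[Chapter 5]{agz}, some fixed finite product of evolutions under $X_n$ and $Y_n$ is within $\epsilon$ of $e^{iX_n^3}$ in normalized Hilbert--Schmidt norm, with probability tending to one. The times in this product may have either sign and do not depend on $n$. For small $\epsilon$ there is no such product for $e^{iX_n^2}$, although $iX_n$ and $iY_n$ almost surely generate $\mathfrak u(n)$.
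\end{example}

\begin{example}[Two gates]
Let $u,v$ be free non-scalar unitaries generating $\M$, where $u$ has no eigenvalues. Suppose that both traces are non-zero and that one has modulus greater than $(\sqrt5-1)/2$. Proposition \ref{prop:freeproduct} and Theorem \ref{th:structure} apply to the closed group $G$ generated by $u$ and $v$, and $\cl A(G)$ generates $\M$. If $\cl A(G)$ is a real form, then each of the two laws is invariant under some reflection of the circle. So if either law has no such symmetry, then $G=U(\M)$.

For instance, take free $x,y$, each with density $2t$ on $[0,1]$. The traces of $e^{ix}$ and $e^{iy}$ have modulus at least $\cos(1/2)$, and their laws have no axis of symmetry. These two unitaries therefore generate a dense subgroup of $U(L(\bb F_2))$.
\end{example}

\begin{example}[Control of an irreducible subfactor]
Let $\cl N_0\subseteq\M$ be ${\rm II}_1$ factors with $\cl N_0'\cap\M=\bb C1$. Popa \cite{popa95} proved that $\cl N_0^\omega$ contains a Haar unitary which is free from $\M$. Theorem \ref{th:structure} thus applies to every strongly closed group $G$ with $U(\cl N_0)\subseteq G\subseteq U(\M)$.

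The algebra $\cl A(G)$ is complex, since $U(\cl N_0)$ contains unitaries of non-zero trace whose laws have no axis of symmetry. It is therefore an intermediate subfactor $\cl N$, and $U(\cl N)$ is an open normal subgroup of $G$. In particular, the connected closed groups between $U(\cl N_0)$ and $U(\M)$ are exactly the unitary groups of the intermediate subfactors.
\end{example}

\begin{example}[Two non-examples]
The group $\bb F_2\subseteq U(L(\bb F_2))$ is free at infinity and discrete. So some trace hypothesis is needed in Theorem \ref{th:structure}, although we do not know whether the constant $(\sqrt5-1)/2$ is optimal. Two free projections generate an algebra of type I, so diffuseness cannot simply be removed from (F). It would be interesting to know whether it can be replaced by the assumption that $\M$ is a factor and both families are non-scalar. By the proof of Theorem \ref{th:main}, it would suffice to show that $\cl G$ is free at infinity.
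\end{example}

\begin{thebibliography}{99}

\bibitem{at} V. Alekseev and A. Thom, \emph{Maximal discrete subgroups in unitary groups of operator algebras}, arXiv:2206.06704.

\bibitem{agz} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{am} H. Ando and Y. Matsuzawa, \emph{Lie group--Lie algebra correspondences of unitary groups in finite von Neumann algebras}, Hokkaido Math. J. 41 (2012), 31--99.

\bibitem{bs} P. Biane and R. Speicher, \emph{Stochastic calculus with respect to free Brownian motion and analysis on Wigner space}, Probab. Theory Related Fields 112 (1998), 373--409.

\bibitem{gh} D. Giannakis and G. Hoefer, \emph{Affiliated operators for classical and quantum control}, arXiv:2605.13774.

\bibitem{herstein} I. N. Herstein, \emph{Topics in Ring Theory}, University of Chicago Press, 1969.

\bibitem{ht} J. S. Hopper and O. Tse, \emph{Optimal control of the Liouville--von Neumann equation in tracial von Neumann algebras via relaxation}, arXiv:2612.04792.

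\bibitem{hi} C. Houdayer and A. Ioana, \emph{Asymptotic freeness in tracial ultraproducts}, arXiv:2309.15029.

\bibitem{js} V. Jurdjevic and H. J. Sussmann, \emph{Control systems on Lie groups}, J. Differential Equations 12 (1972), 313--329.

\bibitem{kato} T. Kato, \emph{Smooth operators and commutators}, Studia Math. 31 (1968), 535--546.

\bibitem{keyl} M. Keyl, \emph{Quantum control in infinite dimensions and Banach--Lie algebras: Pure point spectrum}, arXiv:1812.09211.

\bibitem{lloyd} S. Lloyd, \emph{Almost any quantum logic gate is universal}, Phys. Rev. Lett. 75 (1995), 346--349.

\bibitem{popa83} S. Popa, \emph{Maximal injective subalgebras in factors associated with free groups}, Adv. Math. 50 (1983), 27--48.

\bibitem{popa95} S. Popa, \emph{Free-independent sequences in type ${\rm II}_1$ factors and related von Neumann algebras}, Ast\'erisque 232 (1995), 187--202.

\bibitem{voic86} D. Voiculescu, \emph{Addition of certain non-commuting random variables}, J. Funct. Anal. 66 (1986), 323--346.

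\bibitem{voic98} D. Voiculescu, \emph{The analogues of entropy and of Fisher's information measure in free probability theory, V}, Invent. Math. 132 (1998), 189--227.

\bibitem{vdn} D. Voiculescu, K. Dykema and A. Nica, \emph{Free Random Variables}, CRM Monograph Series 1, American Mathematical Society, 1992.

\bibitem{zs} R. Zeier and T. Schulte-Herbr\"uggen, \emph{Symmetry principles in quantum systems theory}, J. Math. Phys. 52 (2011), 113510.

\end{thebibliography}

\end{document}
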